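\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.8in]{geometry}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bbF}{\mathbb F}
\newcommand{\bbG}{\mathbb G}
\newcommand{\bbQ}{\mathbb Q}
\newcommand{\bbT}{\mathbb T}
\newcommand{\bbW}{\mathbb W}
\newcommand{\bfC}{\mathbf C}
\newcommand{\bd}{\mathbf d}
\newcommand{\bb}{\mathbf b}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcG}{\mathcal G}
\newcommand{\mcH}{\mathcal H}
\newcommand{\mcM}{\mathcal M}
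\newcommand{\mcQ}{\mathcal Q}
\newcommand{\mcR}{\mathcal R}
\newcommand{\mcS}{\mathcal S}
\newcommand{\mcT}{\mathcal T}
\newcommand{\mcU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\ett}{\mathbf 1}
\newcommand{\Lip}{\mathrm{Lip}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{Doob--Meyer and Dirichlet Decompositions of the Nonlinear Snell Envelope in Controller-Stopper Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The value of a path-dependent controller-stopper game is represented by a nonlinear Snell envelope. We ask whether this process has a Doob--Meyer decomposition, so that it solves a reflected BSDE with constrained jumps. Our coefficients are bounded, possibly degenerate, Lipschitz in the path and $1/2$-H\"older in time. Our barriers are Lipschitz in the path and $\gamma$-H\"older in time.

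The envelope is a semimartingale for all such barriers if and only if the control does not affect the covariance along the randomized state. Otherwise the reflected BSDE has no classical solution for some barrier. We then allow the reflecting term to have zero energy instead of finite variation. The equation is now solvable for all barriers in exactly three cases: $\gamma>1/2$; $\gamma=1/2$ and the volatility satisfies a range condition; $\gamma<1/2$ and the covariance is uncontrolled. In these cases the envelope is the maximal solution.
\end{abstract}

\section{Introduction}
In a controller-stopper game, one player uses a control $u$ with values in a compact set $U$ to steer the state
\begin{align}\label{eq:sde}
X^{t,\bx,u}_s=\bx(s\wedge t)+\int_t^{s\vee t}a(r,X^{t,\bx,u},u_r)dr+\int_t^{s\vee t}\sigma(r,X^{t,\bx,u},u_r)dW_r .
\end{align}
The other player ends the game at a stopping time $\tau\geq t$, and receives from the controller an amount with mean
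\begin{align*}
J(t,\bx;u,\tau):=\E\Big[\psi(\tau,X^{t,\bx,u})+\int_t^\tau f(r,X^{t,\bx,u},u_r)dr\Big].
\end{align*}
Perninge \cite{P1} proved that the game has the value
\begin{align}\label{eq:v}
v(t,\bx):=\inf_{u}\sup_{\tau}J(t,\bx;u,\tau),
\end{align}
and represented it by control randomization. Let $X$ be the state obtained when $u$ is replaced by a pure jump process $I$ driven by a Poisson random measure $\mu$. Let $Y^\tau$ be the maximal solution of the backward stochastic differential equation (BSDE) with nonnegative jumps, driver $f$ and terminal value $\psi(\tau,X)$ at time $\tau$. Then the \emph{nonlinear Snell envelope} $Y$ satisfies
\begin{align}\label{eq:snell}
Y_s:=\esssup_{\tau\geq s}Y^\tau_s=v(s,X).
\end{align}

An ordinary Snell envelope is a supermartingale, however rough the barrier is, and its Doob--Meyer decomposition is a reflected BSDE \cite{ElKaroui}. We ask what remains of this for \eqref{eq:snell}. The natural candidate is
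\begin{align}\label{eq:DM}
dY_s=-f(s,X,I_s)ds+Z_sdW_s+dA_s,\qquad A=K^--K^+ .
\end{align}
Here $K^+$ is nondecreasing and acts only on the barrier, while $K^-$ is nondecreasing and measures the suboptimality of $I$. The two terms have opposite signs, so a bound on $Y$ gives no bound on either of them.

The answer depends on two properties of the volatility:
\begin{enumerate}
\item[(C)] $\Prob$-a.s., for all $t\in[0,T]$, the covariance $\sigma\sigma^\top(t,X,u)$ does not depend on $u\in U$;
\item[(R)] $dt\otimes d\Prob$-a.e., the ranges satisfy $\ran\sigma(t,X,u)\subset\ran\sigma(t,X,I_t)$ for all $u\in U$.
\end{enumerate}
Condition (R) holds under (C), and also whenever $\sigma$ is invertible. Suppose that $a,\sigma,f$ are bounded, Lipschitz in the path, $1/2$-H\"older in time and uniformly continuous in $u$. The table gives the necessary and sufficient condition for \eqref{eq:DM} to hold for \emph{every} barrier that is Lipschitz in the path and $\gamma$-H\"older in time.
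\begin{center}
\begin{tabular}{c|c|c}
 & $A$ of finite variation & $A$ of zero energy\\
 & ($Y$ a semimartingale) & ($Y$ a Dirichlet process)\\\hline
$1/2<\gamma\leq1$ & (C) & no condition\\
$\gamma=1/2$ & (C) & (R)\\
$0<\gamma<1/2$ & (C) & (C)
\end{tabular}
\end{center}

\medskip

\textbf{Related literature} When the control acts through a Girsanov transformation, the game is described by an ordinary reflected BSDE \cite{HL}; see also \cite{KZ}. With controlled volatility, existence of a value was obtained in \cite{BH,BY,NZ} and, for degenerate path-dependent systems, in \cite{P1,P2}.

The closest earlier result is due to Choukroun, Cosso and Pham \cite{CCP}, who introduced the reflected BSDE with constrained jumps. They solve it under their hypothesis (H1), which asks the barrier to be a monotone limit of It\^o processes whose drifts and volatilities obey uniform moment bounds. The corresponding results for second order BSDEs \cite{MPP} and $G$-BSDEs \cite{LP} assume that the barrier opposing the controller is a semimartingale. The nonlinear Snell envelope was introduced in \cite{P0} in order to dispense with such hypotheses. It is shown there to be c\`adl\`ag, without a decomposition across the contact set. To our knowledge, it has not been determined whether hypotheses of this kind are needed.

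For equations with \emph{two} barriers, non-semimartingale solutions arise when Mokobodzki's condition fails \cite{Klimsiak}. Dirichlet processes go back to Fukushima and F\"ollmer \cite{Follmer}, and we measure quadratic variation by regularization as in \cite{RV}. Decompositions of non-smooth functions of semimartingales are given in \cite{Lowther} in one dimension, and in \cite{BLT} for functionals with a continuous vertical derivative. The function $v$ need not have such a derivative, and its natural time regularity is the critical exponent $1/2$.

\medskip

\textbf{Contribution} We prove all six entries of the table. In particular, (H1) cannot be replaced by Lipschitz continuity unless (C) holds. Classical solutions can fail to exist even for a uniformly elliptic Markovian game in the plane with a time-independent barrier in $\bigcap_{\alpha<1}C^{1,\alpha}$. On the other hand, the equation has a maximal solution with $A$ of zero energy for every Lipschitz barrier, with no condition on the degeneracy of $\sigma$.

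The negative results have a common source. By changing the volatility, the controller can quickly leave the set of paths that are typical for $X$. We subtract from the barrier a Lipschitz penalty that vanishes on such paths. Immediate stopping then becomes optimal, and $Y$ inherits the roughness of the barrier. How quickly the controller can leave determines how rough $Y$ can be.

\medskip

\textbf{Outline} Section~\ref{sec:prel} fixes the setting and the notions of solution. Section~\ref{sec:main} states Theorem~\ref{thm:main} and collects what we need from the penalization scheme. The proof occupies Section~\ref{sec:proof}.

\section{Preliminaries}\label{sec:prel}
\subsection{Probabilistic setup}
We work in the framework of \cite{P1}. The horizon is $T>0$ and $U\subset\R^d$ is compact. A complete probability space $(\Omega,\mcF,\Prob)$ carries a $d$-dimensional Brownian motion $W$ and an independent Poisson random measure $\mu$ on $[0,T]\times U$. The intensity of $\mu$ is $dt\otimes\lambda(de)$, where $\lambda$ is finite and has full support. We use three augmented filtrations: $\bbF$ is generated by $W$, $\bbF^\mcR$ is generated by $(W,\mu)$, and $\bbG$ is given by $\mcG_t:=\mcF_t\vee\sigma(\mu)$. The process $W$ is a Brownian motion in all three. Unless stated otherwise, martingales and semimartingales refer to $(\bbF^\mcR,\Prob)$.

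Fix $x_0\in\R^d$ and $\beta_0\in U$. The randomized state is
\begin{align*}
I_s=\beta_0+\int_0^s\!\!\int_U(e-I_{r-})\mu(dr,de),\qquad X_s=x_0+\int_0^sa(r,X,I_r)dr+\int_0^s\sigma(r,X,I_r)dW_r .
\end{align*}
We abbreviate $\sigma_s:=\sigma(s,X,I_s)$, $f_s:=f(s,X,I_s)$ and $\psi_s:=\psi(s,X)$.

\subsection{Notations}
\begin{itemize}
\item $\bfC^d:=C([0,T];\R^d)$, $\|\bx\|_t:=\sup_{s\leq t}|\bx(s)|$ and $\Lambda:=[0,T]\times\bfC^d$. For $\gamma\in(0,1]$,
\begin{align*}
\bd_\gamma[(t,\bx),(t',\bx')]:=|t-t'|^\gamma+\|\bx(\cdot\wedge t)-\bx'(\cdot\wedge t')\|_T,\qquad \bd:=\bd_{1/2}.
\end{align*}
$\Lip_\gamma$ is the set of $\bd_\gamma$-Lipschitz maps $\Lambda\to\R$. It shrinks as $\gamma$ grows, and $\bd_1$ is the pseudo-metric of \cite{P1}.
\item A point $(t,\bx)\in\Lambda$ is \emph{reachable} if $t<T$ and $\bx$ belongs to the support of the law of $X$.
\item $\mcU$ is the set of $\bbF$-progressive $U$-valued processes, and $\mcT_t$ is the set of $[t,T]$-valued $\bbF$-stopping times. These are the sets used in \eqref{eq:v}, whereas \eqref{eq:snell} uses $\bbF^\mcR$-stopping times.
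\item $\mcS^2$ is the space of c\`adl\`ag $\bbF^\mcR$-adapted processes with square-integrable supremum. $\mcH^2(W)$ and $\mcH^2(\mu)$ are the spaces of predictable integrands in $L^2(dt\otimes d\Prob)$ and $L^2(dt\otimes d\Prob\otimes d\lambda)$.
\item For a process $S$, an interval $\bbT=[s,t]\subset[0,T]$ and $h>0$, we put
\begin{align*}
[S]^h_\bbT:=\frac1h\int_s^{s\vee(t-h)}|S_{r+h}-S_r|^2dr .
\end{align*}
Its square root is a seminorm in $S$. We say that $S$ \emph{has a quadratic variation} if $[S]^h_\bbT$ converges in probability as $h\to0$ for every $\bbT$. We say that $S$ has \emph{zero energy} if $\E\big[[S]^h_{[0,T]}\big]\to0$.
\item Matrices carry the operator norm. The letters $c,C$ denote positive constants that may change between occurrences.
\end{itemize}

\begin{defn}\label{def:sol}
A \emph{solution} of the reflected BSDE with constrained jumps is a quadruple $(Y',Z,V,A)\in\mcS^2\times\mcH^2(W)\times\mcH^2(\mu)\times\mcS^2$, with $A$ predictable and $A_0=0$, such that
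\begin{align}\label{eq:rbsde}
\begin{cases}
Y'_s=\psi_T+\int_s^Tf_rdr-\int_s^TZ_rdW_r-\int_s^T\!\!\int_UV_r(e)\mu(dr,de)-(A_T-A_s),\quad s\in[0,T],\\
Y'_s\geq\psi_s\text{ for all }s\in[0,T],\qquad V\geq0\quad dt\otimes d\Prob\otimes d\lambda\text{-a.e.},\\
A\text{ is nondecreasing on each }[s,t]\text{ such that }Y'_{r-}>\psi_r\text{ for all }r\in(s,t].
\end{cases}
\end{align}
It is \emph{classical} if $A$ has square-integrable total variation. It is a \emph{Dirichlet solution} if $A$ is continuous and has zero energy.
\end{defn}

For a classical solution, let $A=K^--K^+$ be the Jordan decomposition. The set $\{r:Y'_{r-}>\psi_r\}$ is a countable union of intervals $(s,t]$, so the last line of \eqref{eq:rbsde} says that $\int_0^T(Y'_{r-}-\psi_r)dK^+_r=0$. Up to a change of sign, classical solutions are thus the solutions of \cite{CCP}.

\subsection{Assumptions}
The following is in force throughout.
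\begin{ass}\label{ass}
The maps $a,\sigma,f$ from $\Lambda\times U$ to $\R^d$, $\R^{d\times d}$, $\R$ are bounded. There are a constant $L$ and a modulus of continuity $\varpi$ such that, for $\varphi\in\{a,\sigma,f\}$,
\begin{align*}
|\varphi(t,\bx,u)-\varphi(t',\bx',u')|\leq L\,\bd[(t,\bx),(t',\bx')]+\varpi(|u-u'|).
\end{align*}
\end{ass}
The barrier $\psi$ will vary, but it always belongs to some $\Lip_\gamma$. Such data satisfy the hypotheses of \cite{P1}.

\subsection{Preliminary estimates}
The first lemma bounds the error made by freezing the coefficients.

\begin{lem}\label{lem:freeze}
There is a $C$ such that for all $(t,\bx)\in\Lambda$, $u\in\mcU$ and $\tau\in\mcT_t$,
\begin{align}\label{eq:freeze-u}
\E\Big[\sup_{r\in[t,\tau]}|X^{t,\bx,u}_r-\bx(t)|^2+\sup_{r\in[t,\tau]}\Big|X^{t,\bx,u}_r-\bx(t)-\int_t^r\sigma(t,\bx,u_s)dW_s\Big|\Big]\leq C\E[\tau-t].
\end{align}
Moreover, for $0\leq t\leq t+h\leq T$,
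\begin{align}\label{eq:freeze-I}
\E\big[|\sigma_{t+h}-\sigma_t|^2\,\big|\,\mcF^\mcR_t\big]\leq Ch,\qquad \E\Big[\sup_{r\in[t,t+h]}|X_r-X_t-\sigma_t(W_r-W_t)|^2\,\Big|\,\mcF^\mcR_t\Big]\leq Ch^2 .
\end{align}
\end{lem}
\begin{proof}
Let $\theta:=\tau-t$ and $\Delta:=\sup_{r\in[t,\tau]}|X^{t,\bx,u}_r-\bx(t)|$. Doob's inequality gives $\E[\Delta^2]\leq C\E[\theta]$. By Davis' inequality, the second supremum in \eqref{eq:freeze-u} has mean at most $C\E[\theta+\sqrt\theta(\sqrt\theta+\Delta)]\leq C\E[\theta]$. The first bound in \eqref{eq:freeze-I} follows from Assumption~\ref{ass}, since $I$ jumps in $(t,t+h]$ with conditional probability at most $\lambda(U)h$. The second follows from the first and Doob's inequality.
\end{proof}

\begin{lem}\label{lem:bracket}
Let $S$ be a semimartingale with continuous local martingale part $M$. Let $\bbT$ be a possibly random compact interval, and let $\Omega_0$ be an event on which $S$ is continuous on $\bbT$. Then $[S]^h_\bbT\to\int_\bbT d\langle M\rangle$ in probability on $\Omega_0$. Almost surely on the part of $\Omega_0$ where the limit vanishes, $M$ is constant and $S$ has finite variation on $\bbT$.
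\end{lem}
\begin{proof}
By martingale representation and since $\lambda$ is finite, $S-M$ has finite variation. On $\Omega_0$ it is continuous on $\bbT$, so $[S-M]^h_\bbT\to0$ there. Moreover, $[M]^h_\bbT\to\int_\bbT d\langle M\rangle$ in probability, uniformly in $\bbT$ (see \cite{RV}). Finally, $M$ and $\langle M\rangle$ have the same intervals of constancy.
\end{proof}

\section{Decompositions of the nonlinear Snell envelope}\label{sec:main}
With (C) and (R) as in the introduction, we can state our result.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass} hold and let $\gamma\in(0,1]$.
\begin{enumerate}[I.]
\item The following are equivalent:
\begin{enumerate}[a)]
\item \emph{(C)} holds;
\item $Y$ is a semimartingale for every $\psi\in\Lip_\gamma$;
\item \eqref{eq:rbsde} has a classical solution for every $\psi\in\Lip_\gamma$.
\end{enumerate}
\item The following are equivalent:
\begin{enumerate}[a)]
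\item $\gamma>1/2$; or $\gamma=1/2$ and \emph{(R)} holds; or $\gamma<1/2$ and \emph{(C)} holds;
\item $Y$ has a quadratic variation for every $\psi\in\Lip_\gamma$;
\item \eqref{eq:rbsde} has a Dirichlet solution for every $\psi\in\Lip_\gamma$.
\end{enumerate}
\item Suppose that II.a) holds and $\psi\in\Lip_\gamma$. Then there is a unique pair $(Z,A)$ such that $(Y,Z,0,A)$ is a Dirichlet solution, and this solution is classical under \emph{(C)}. It is maximal: $Y'\leq Y$ for every solution of \eqref{eq:rbsde}. If $\gamma\geq1/2$, then $Z$ is bounded and
\begin{align}\label{eq:Z}
Z_t=\lim_{h\to0}\frac1h\E\big[Y_{t+h}(W_{t+h}-W_t)\,\big|\,\mcF^\mcR_t\big]\quad\text{in }L^2(dt\otimes d\Prob).
\end{align}
\end{enumerate}
\end{thm}

Classical solutions can fail to exist without any degeneracy, path-dependence or time-dependence.

\begin{prop}\label{prop:markov}
Let $d=2$, identify $U$ with $[1,2]$, and take $a\equiv0$, $f\equiv-1$ and $\sigma(u)=\mathrm{diag}(1,u)$. There is a bounded $\phi:\R^2\to\R$, whose gradient is bounded and $\alpha$-H\"older for every $\alpha<1$, with the following property. For $\psi(t,\bx):=\phi(\bx(t))$, the process $Y$ is not a semimartingale and \eqref{eq:rbsde} has no classical solution.
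\end{prop}

\begin{rem}
The function $v$ does not depend on $\lambda$ or $\beta_0$, but (R) may. For $d=1$, $U=[0,1]$ and $\sigma(u)=u$, it holds exactly when $\beta_0\neq0$ and $\lambda(\{0\})=0$.
\end{rem}

\subsection{Penalization and comparison}
For $n\geq1$, let $(Y^n,Z^n,V^n,K^n)$, with $K^n$ continuous and nondecreasing, solve the reflected BSDE
\begin{align}\label{eq:pen}
\begin{cases}
Y^n_s=\psi_T+\int_s^T\big(f_r-n\int_U(V^n_r(e))^-\lambda(de)\big)dr-\int_s^TZ^n_rdW_r-\int_s^T\!\!\int_UV^n_r(e)\mu(dr,de)+K^n_T-K^n_s,\\
Y^n_s\geq\psi_s,\qquad\int_0^T(Y^n_r-\psi_r)dK^n_r=0 .
\end{cases}
\end{align}
We take two facts from the literature. First, $Y\in\mcS^2$ and $Y^n\searrow Y$ \cite[Section~3]{P0}. Second, when the randomized system starts from $(t,\bx)$ with an arbitrary initial mark, the envelope at time $t$ is deterministic and equals
\begin{align}\label{eq:cond-v}
\essinf_{u\in\mcU}\esssup_{\tau\in\mcT_t}\E\Big[\psi(\tau,X^{t,\bx,u})+\int_t^\tau f(r,X^{t,\bx,u},u_r)dr\,\Big|\,\mcF_t\Big];
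\end{align}
see \cite[Theorem~3.1]{P1}. The families in \eqref{eq:cond-v} are directed, so taking expectations shows that this number is the $v(t,\bx)$ of \eqref{eq:v}. The flow property of \eqref{eq:pen} then gives the identity $Y_s=v(s,X)$ in \eqref{eq:snell}. Note that $v\geq\psi$, with equality at time $T$.

\begin{lem}\label{lem:basic}
Let $\psi\in\Lip_\gamma$ and $\tau_s:=\inf\{r\geq s:Y_r=\psi_r\}$.
\begin{enumerate}[i)]
\item $v\in\Lip_{\gamma\wedge1/2}$. In particular, $Y$ is continuous.
\item $\inf_{u\in\mcU}\E[v(t+h,X^{t,\bx,u})]\leq v(t,\bx)+Ch$ whenever $0\leq t\leq t+h\leq T$.
\item $Y+\int_0^\cdot f_rdr$ is a submartingale on $[s,\tau_s]$ for each $s$.
\item Every solution of \eqref{eq:rbsde} satisfies $\psi_s\leq Y'_s\leq Y_s$ for all $s$.
\end{enumerate}
\end{lem}
\begin{proof}
i) We have $v(t,\bx)=\inf_{u\in\mcU}\sup_{\tau\in\mcT_0}J(t,\bx;u,\tau\vee t)$. Gronwall's lemma gives $\E\|X^{t,\bx,u}-X^{t',\bx',u}\|_T\leq C\bd[(t,\bx),(t',\bx')]$. Together with \eqref{eq:freeze-u}, this shows that $(t,\bx)\mapsto J(t,\bx;u,\tau\vee t)$ is $\bd_{\gamma\wedge1/2}$-Lipschitz, uniformly in $(u,\tau)$.

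ii) Fix $u$ and let $t':=t+h$. By \eqref{eq:cond-v}, for each $\by\in\bfC^d$,
\begin{align*}
v(t',\by)\leq\esssup_{\tau\in\mcT_{t'}}\E\Big[\psi(\tau,X^{t',\by,u})+\int_{t'}^\tau f(r,X^{t',\by,u},u_r)dr\,\Big|\,\mcF_{t'}\Big].
\end{align*}
This extends to countably valued $\mcF_{t'}$-measurable $\by$. By the conditional form of the estimate in i), it then extends to $\by=X^{t,\bx,u}_{\cdot\wedge t'}$. Taking expectations gives $\E[v(t',X^{t,\bx,u})]\leq\sup_{\tau\in\mcT_t}J(t,\bx;u,\tau)+Ch$. Now minimize over $u$.

iii) On $[s,\tau_s)$ we have $Y^n\geq Y>\psi$, so $K^n$ is constant on $[s,\tau_s]$. There, $Y^n+\int_0^\cdot f_rdr$ has drift $\int_U(n(V^n)^-+V^n)d\lambda\geq0$. Let $n\to\infty$.

iv) Fix $s$, $n$ and $\eps>0$, and let $\tau:=\inf\{r\geq s:Y'_r\leq\psi_r+\eps\}$. Then $A$ is nondecreasing on $[s,\tau]$ and $Y'_\tau\leq Y^n_\tau+\eps$. Put $\nu_r(e):=1$ for $r\leq s$ and $\nu_r(e):=n\ett_{[V^n_r(e)<0]}$ for $r>s$. Let $\Prob^\nu\ll\Prob$ be the Girsanov measure under which $\mu$ has compensator $\nu_r(e)\lambda(de)dr$. Its density is square-integrable, and $\Prob^\nu=\Prob$ on $\mcF^\mcR_s$. Under $\Prob^\nu$ and on $[s,\tau]$, the process $Y'+\int_0^\cdot f_rdr$ is a submartingale and $Y^n+\int_0^\cdot f_rdr$ is a supermartingale. Hence $Y'_s\leq Y^n_s+\eps$. Let $n\to\infty$ and $\eps\to0$.
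\end{proof}

By iv), every solution coincides with $Y$ wherever $Y$ touches the barrier. This will turn irregularity of $Y$ into non-existence of solutions.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
The first two subsections construct the decompositions. The remaining three construct the barriers for which they fail.

\subsection{A short-time expansion}
Let $\bfC_0$ be the space of continuous $\bb:[0,1]\to\R^d$ with $\bb(0)=0$, equipped with the supremum norm and Wiener measure $\bbW$. For $t+h\leq T$, put
\begin{align*}
(\bx\oplus_{t,h}\bb)(s):=\bx(s\wedge t)+\sqrt h\,\bb\big(1\wedge (s-t)^+/h\big),\qquad B^{t,h}(r):=h^{-1/2}(W_{t+rh}-W_t).
\end{align*}
For $F\in\Lip_\gamma$, define the $\mcF^\mcR_t$-measurable objects
\begin{align*}
g^F_{t,h}(\bb)&:=h^{-1/2}\big(F(t+h,X\oplus_{t,h}\bb)-F(t,X)\big),& c^F_{t,h}&:=\int g^F_{t,h}(\sigma_t\bb)\,\bbW(d\bb),\\
z^F_{t,h}&:=\int g^F_{t,h}(\sigma_t\bb)\,\bb(1)\,\bbW(d\bb),& \delta^F_{t,h}(\bb)&:=g^F_{t,h}(\sigma_t\bb)-c^F_{t,h}-z^F_{t,h}\cdot\bb(1).
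\end{align*}
We set them equal to zero for $t>T-h$. The vector $z^F_{t,h}$ and the Lipschitz constants of $g^F_{t,h}$ and $\delta^F_{t,h}$ are bounded uniformly in $(t,h,\omega)$. So is $c^F_{t,h}$ when $\gamma\geq1/2$. By \eqref{eq:freeze-I},
\begin{align}\label{eq:exp}
\frac{F(t+h,X)-F(t,X)}{\sqrt h}=c^F_{t,h}+z^F_{t,h}\cdot B^{t,h}(1)+\delta^F_{t,h}(B^{t,h})+e_{t,h},\qquad\E[e_{t,h}^2\,|\,\mcF^\mcR_t]\leq Ch .
\end{align}
The two middle terms have conditional mean zero.

Let $\mcQ(t,\bx)$ be the set of laws on $\bfC_0$ of the integrals $\int_0^\cdot\sigma(t,\bx,u_r)dB_r$. Here $B$ is a Brownian motion and $u$ is a progressive $U$-valued process on some filtered space. Lemma~\ref{lem:basic}.ii) and \eqref{eq:freeze-u} give, for every $\omega$,
\begin{align}\label{eq:dpp}
\inf_{\bbQ\in\mcQ(t,X)}\int g^v_{t,h}\,d\bbQ\leq C\sqrt h .
\end{align}

The next lemma is an auxiliary differentiability statement. Its proof follows Bismut's derivation \cite{Bismut} of Clark's formula \cite{Clark}, with the Hahn--Banach theorem in place of a Fr\'echet derivative.

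\begin{lem}\label{lem:diff}
Let $F\in\Lip_{1/2}$. As $h\to0$, $\int|\delta^F_{\cdot,h}|^2d\bbW\to0$ in $L^1(dt\otimes d\Prob)$, and $z^F_{\cdot,h}$ converges in $L^2(dt\otimes d\Prob)$ to a bounded predictable process $Z^F$.
\end{lem}
\begin{proof}
Fix $s\in(0,T]$, and write $F(s,X)=\E[F(s,X)|\mcG_0]+\int_0^s\zeta_rdW_r$ with $\zeta$ predictable for $\bbG$.

\textbf{Step 1: a bound on $\zeta$.} Let $\vartheta$ be bounded, $\R^d$-valued and $\bbG$-predictable, and put $H^\vartheta:=\int_0^\cdot\sigma_r\vartheta_rdr$. Let $\Prob^\eps$ have density $\mathcal E(\eps\int\vartheta\,dW)_T$. Let $X^\eps$ solve the equation for $X$ with $W$ replaced by $W^\eps:=W-\eps\int_0^\cdot\vartheta_rdr$. Under $\Prob^\eps$, the pair $(W^\eps,\mu)$ has the $\Prob$-law of $(W,\mu)$, so $\E^\eps[F(s,X^\eps)]=\E[F(s,X)]$. The process $X$ solves the equation for $X^\eps$ with the additional term $\eps H^\vartheta$. Gronwall's lemma therefore gives
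\begin{align*}
\big|\E^\eps[F(s,X)]-\E[F(s,X)]\big|\leq C\,\E^\eps\big[\|X-X^\eps\|_s\big]\leq C\eps\,\E^\eps\big[\|H^\vartheta\|_s^2\big]^{1/2}.
\end{align*}
Dividing by $\eps$ and letting $\eps\to0$, we obtain $|\E\int_0^s\zeta_r\cdot\vartheta_rdr|\leq C\,\E[\|H^\vartheta\|^2_s]^{1/2}$.

\textbf{Step 2: the limit of $\zeta$ at $s$.} By Step 1, $H^\vartheta\mapsto\E\int_0^s\zeta_r\cdot\vartheta_rdr$ is well defined. It extends to a bounded linear functional on $L^2(\Omega,\mcG_s;C([0,s];\R^d))$. Every such functional has the form $H\mapsto\E\int H\cdot dm$, where $m$ is a weak$^*$ $\mcG_s$-measurable random $\R^d$-valued measure on $[0,s]$ with square-integrable total variation \cite[Chapter~VII]{IT}. By Fubini's theorem, and since $\vartheta$ is arbitrary,
\begin{align*}
\zeta_r=\E\big[\sigma_r^\top m([r,s])\,\big|\,\mcG_r\big]\quad\text{for a.e. }r\leq s .
\end{align*}
Almost surely $I$ does not jump at $s$. Dominated convergence thus gives $\sigma_r^\top m([r,s])\to\bar z:=\sigma_s^\top m(\{s\})$ in $L^2$ as $r\nearrow s$. Since $\mcG_{s-}=\mcG_s$, we also have $\bar z_h:=\E[\bar z|\mcG_{s-h}]\to\bar z$ in $L^2$. Hence $h^{-1}\E\int_{s-h}^s|\zeta_r-\bar z_h|^2dr\to0$.

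\textbf{Step 3: conclusion.} Write $B:=B^{s-h,h}$. By Step 2 and \eqref{eq:exp}, there are $\alpha_h\in L^2(\mcG_{s-h})$ such that
\begin{align*}
g^F_{s-h,h}(\sigma_{s-h}B)-\alpha_h-\bar z_h\cdot B(1)\to0\quad\text{in }L^2(\Prob).
\end{align*}
Since $B$ is independent of $\mcG_{s-h}$, the variable $c^F_{s-h,h}+z^F_{s-h,h}\cdot B(1)$ is the orthogonal projection of the first term onto the affine functions of $B(1)$ with $\mcG_{s-h}$-measurable coefficients. Therefore $\E\int|\delta^F_{s-h,h}|^2d\bbW\to0$, and $z^F_{s-h,h}\to\bar z$ in $L^2(\Prob)$.

Integrating over $s$ and using bounded convergence proves the first claim. It also shows that the bounded progressive processes $s\mapsto z^F_{s-h,h}\ett_{[s\geq h]}$ are Cauchy in $L^2(dt\otimes d\Prob)$. Let $Z^F$ be a predictable version of their limit. Continuity of translations in $L^2$ gives $z^F_{\cdot,h}\to Z^F$.
\end{proof}

The laws in \eqref{eq:dpp} may be singular with respect to Wiener measure, so we need to transfer the estimate on $\delta^F$. Let $\mcM_K$ be the set of laws on $\bfC_0$ of continuous martingales $N$ with $d\tr\langle N\rangle_r\leq K\,dr$. It contains the point mass at $0$.

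\begin{lem}\label{lem:transfer}
For each $K>0$ there is a nondecreasing function $\varrho_K$ with $\varrho_K(0+)=0$ such that $\int|\delta|\,d\bbQ\leq\varrho_K(\int\delta^2d\bbW)$ for all $\bbQ\in\mcM_K$ and all $K$-Lipschitz $\delta:\bfC_0\to\R$.
\end{lem}
\begin{proof}
Let $\delta_j$ be $K$-Lipschitz with $\int\delta_j^2d\bbW\to0$. Every ball has positive Wiener measure, so $\delta_j\to0$ pointwise, and hence uniformly on compact sets. Also $|\delta_j(\bb)|\leq C(1+\|\bb\|)$. The set $\mcM_K$ is tight and has bounded second moments. Thus $\sup_{\bbQ\in\mcM_K}\int|\delta_j|d\bbQ\to0$.
\end{proof}

\subsection{Construction of the decompositions}

\begin{prop}\label{prop:pos}
If II.a) holds, then so do the assertions in part III of Theorem~\ref{thm:main}.
\end{prop}
\begin{proof}
We first find $Z\in\mcH^2(W)$ for which the continuous process
\begin{align}\label{eq:A}
A:=Y-Y_0+\int_0^\cdot f_rdr-\int_0^\cdot Z_rdW_r
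\end{align}
has zero energy.

\textbf{Step 1: condition (C), any $\gamma$.} By L\'evy's theorem, the only element of $\mcQ(t,X)$ is the law of $\sigma_t\bb$ under $\bbW$. So \eqref{eq:dpp} says that $c^v_{t,h}\leq C\sqrt h$, and \eqref{eq:exp} gives $\E[Y_{t+h}-Y_t|\mcF^\mcR_t]\leq Ch$. Hence $Y_t-Ct$ is a continuous supermartingale in $\mcS^2$. Its martingale part is continuous and square-integrable, and so equals $\int Z\,dW$ for some $Z\in\mcH^2(W)$. The corresponding $A$ has square-integrable total variation. It has zero energy, because $[A]^h_{[0,T]}$ is at most the total variation times $\sup_r|A_{r+h}-A_r|$.

\textbf{Step 2: reduction for $\gamma\geq1/2$.} Now $v\in\Lip_{1/2}$, and we take $Z:=Z^v$. Formula \eqref{eq:Z} follows from \eqref{eq:exp}. By \eqref{eq:exp}, Lemma~\ref{lem:diff} and continuity of translations,
\begin{align*}
h^{-1/2}(A_{t+h}-A_t)\ett_{[t\leq T-h]}-c^v_{t,h}\to0\quad\text{in }L^2(dt\otimes d\Prob).
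\end{align*}
It remains to show that $c^v_{\cdot,h}\to0$ in $L^2$. These processes are uniformly bounded, and their integrals telescope:
\begin{align*}
\int_0^{T-h}\E[c^v_{t,h}]dt=h^{-1/2}\Big(\int_{T-h}^T\E[Y_t]dt-\int_0^h\E[Y_t]dt\Big)+O(\sqrt h)=O(\sqrt h).
\end{align*}
It is therefore enough that one of $(c^v_{\cdot,h})^+$ and $(c^v_{\cdot,h})^-$ tends to zero in measure. We bound the first using the controller and the second using the stopper.

\textbf{Step 3: condition (R).} Let $\sigma_t^\dagger$ be the pseudo-inverse of $\sigma_t$. For a.e.\ $(t,\omega)$ we have $\sigma(t,X,u)=\sigma_t\sigma_t^\dagger\sigma(t,X,u)$ for all $u$. Fix $k$, and suppose that $|\sigma_t^\dagger|\leq k$. Each $\bbQ\in\mcQ(t,X)$ is then the image under $\bb\mapsto\sigma_t\bb$ of some $\bbQ'\in\mcM_K$, where $K$ depends only on $k$ and the data. We take $K$ larger than the Lipschitz constant of $\delta^v_{t,h}$. Since $\bb(1)$ is centered under $\bbQ'$, we have $\int g^v_{t,h}d\bbQ=c^v_{t,h}+\int\delta^v_{t,h}d\bbQ'$. By \eqref{eq:dpp} and Lemma~\ref{lem:transfer},
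\begin{align*}
c^v_{t,h}\leq C\sqrt h+\varrho_K\Big(\int|\delta^v_{t,h}|^2d\bbW\Big)\quad\text{a.e. on }\{|\sigma_t^\dagger|\leq k\}.
\end{align*}
As $k$ is arbitrary, Lemma~\ref{lem:diff} shows that $(c^v_{\cdot,h})^+\to0$ in measure.

\textbf{Step 4: $\gamma>1/2$.} On $\{Y_t=\psi_t\}$ we have $g^v_{t,h}\geq g^\psi_{t,h}$, and so
\begin{align*}
c^v_{t,h}\geq c^\psi_{t,h}=g^\psi_{t,h}(0)-\delta^\psi_{t,h}(0)\geq-Ch^{\gamma-1/2}-|\delta^\psi_{t,h}(0)| .
\end{align*}
The right-hand side tends to zero in measure by Lemmas~\ref{lem:diff} and~\ref{lem:transfer}.

For the complement, put $\tau:=\tau_t\wedge(t+h)$. Lemma~\ref{lem:basic} gives $\E[Y_\tau|\mcF^\mcR_t]\geq Y_t-Ch$ and
\begin{align*}
|Y_{t+h}-Y_\tau|\leq C\ett_{[\tau_t<t+h]}\Big(\sqrt h+\sup_{r\in[t,t+h]}|X_r-X_t|\Big).
\end{align*}
Thus $(c^v_{t,h})^-\leq C\sqrt h+C\,\Prob[\tau_t<t+h\,|\,\mcF^\mcR_t]^{1/2}$. On $\{Y_t>\psi_t\}$ we have $\tau_t>t$, so this tends to zero a.s. Hence $(c^v_{\cdot,h})^-\to0$ in measure.

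\textbf{Step 5: the remaining assertions.} By Lemma~\ref{lem:basic}.iii), $A$ is a continuous submartingale on $[s,\tau_s]$. It has zero energy, so by Lemma~\ref{lem:bracket} its martingale part is constant there. Thus $A$ is nondecreasing on $[s,\tau_s]$ for all rational $s$. By continuity, this gives the last line of \eqref{eq:rbsde}, and $(Y,Z,0,A)$ is a Dirichlet solution. If $(\tilde Z,\tilde A)$ is another such pair, then $\int(Z-\tilde Z)dW$ has zero energy and must vanish. Maximality is Lemma~\ref{lem:basic}.iv).
\end{proof}

\subsection{Prescribing the envelope on an interval}
We begin by confining the randomized system to a neighborhood of a reachable point.

\begin{lem}\label{lem:loc}
Let $(\bar t,\bar\bx)$ be reachable, $u_0\in U$ and $\eta>0$. There are a compact interval $\bbT\subset(0,T)$ of positive length and an event $\Omega_0$ of positive probability such that
\begin{align}\label{eq:loc}
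\bd[(t,X),(\bar t,\bar\bx)]<\eta\quad\text{and}\quad|I_t-u_0|<\eta\qquad\text{on }\bbT\times\Omega_0 .
\end{align}
\end{lem}
\begin{proof}
Take $\bbT:=[\bar t+\eps,\bar t+2\eps]$ with $\eps$ small. Consider the event that $\|X-\bar\bx\|_{\bar t}<\eta/3$ and that $\mu$ has exactly one atom during $(\bar t,\bar t+2\eps]$, occurring before $\bar t+\eps$ and with a mark within $\eta$ of $u_0$. This event belongs to $\mcG_{\bar t}$ and has positive probability. Given $\mcG_{\bar t}$, we have $\sup_{r\in[\bar t,\bar t+2\eps]}|X_r-X_{\bar t}|<\eta/3$ with probability at least $1-C\eps/\eta^2$.
\end{proof}

Define
\begin{align*}
\ell(h):=\sqrt{h/\log(eT/h)},\quad h\in(0,T],\qquad \ell(0):=0 .
\end{align*}
The function $\ell$ increases and $\ell(h)/h$ decreases. The next result shows that a controller who can change a variance is able to compensate any gain of order $\ell(h)$ that the stopper makes by waiting for a time $h$.

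\begin{prop}\label{prop:trace}
Let $(\bar t,\bar\bx)$ be reachable, and suppose that for some $u_0,u_1\in U$ and some unit vector $\xi$,
\begin{align}\label{eq:gap}
|\sigma^\top(\bar t,\bar\bx,u_0)\xi|<|\sigma^\top(\bar t,\bar\bx,u_1)\xi| .
\end{align}
For all small $\eta>0$, one can choose $\bbT$ and $\Omega_0$ in Lemma~\ref{lem:loc} with the following property. Let $\gamma\in(0,1]$, and suppose that $w\in\Lip_\gamma$ satisfies, for some constant $C_w$,
\begin{align}\label{eq:w}
\E[w(\tau,X^{t,\bx,u_1})]\leq w(t,\bx)+C_w\E[\ell(\tau-t)]\qquad\text{for all }(t,\bx)\in\Lambda,\ \tau\in\mcT_t .
\end{align}
Then there is a $\psi\in\Lip_\gamma$ for which $Y_t=\psi_t=w(t,X)$ for all $t\in\bbT$, a.s.\ on $\Omega_0$.
\end{prop}
\begin{proof}
Choose $\alpha_0<\alpha<\alpha_1$ strictly between the two sides of \eqref{eq:gap}. Let $\eta$ be so small that
\begin{align*}
|\sigma^\top(t,\bx,u)\xi|\leq\alpha_0\quad\text{and}\quad|\sigma^\top(t,\bx,u_1)\xi|\geq\alpha_1\qquad\text{if }\bd[(t,\bx),(\bar t,\bar\bx)]\leq3\eta\text{ and }|u-u_0|<\eta .
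\end{align*}
Lemma~\ref{lem:loc} provides an interval $[t_1,t_3]$ and an event $\Omega_1$. We let $\bbT=[t_1,t_2]$ be the left half of this interval.

\textbf{Step 1: a penalty that vanishes on typical paths.} Let $n_0$ be a positive integer. Divide each dyadic interval $D\subset[t_1,t_3]$ of length $|D|=2^{-k}$, $k\geq1$, into $N_D:=n_0k$ equal parts. For a real path $y$, let $|y|_D$ be the Euclidean norm of the vector of its $N_D$ increments over these parts. This is a seminorm, and $|y|_D\leq2\sqrt{N_D}\|y\|_T$.

Let $M:=\int_0^\cdot\ett_{[|\sigma_r^\top\xi|\leq\alpha_0]}\xi^\top\sigma_rdW_r$ and $p\in(0,1)$. Given the past, each of the $N_D$ increments of $M$ is a Brownian motion stopped no later than $\alpha_0^2|D|/N_D$. By convexity and successive conditioning,
\begin{align*}
\E\exp\Big(\frac{pN_D|M|_D^2}{2\alpha_0^2|D|}\Big)\leq(1-p)^{-N_D/2}.
\end{align*}
The vector of increments of $M_{\cdot\wedge r}$ is a martingale in $r$. For $\alpha':=(\alpha_0+\alpha)/2$, Doob's inequality thus gives
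\begin{align*}
\Prob\Big[\sup_r|M_{\cdot\wedge r}|_D>\alpha'\sqrt{|D|}\Big]\leq\Big(\frac{e^{-p(\alpha'/\alpha_0)^2}}{1-p}\Big)^{n_0k/2}.
\end{align*}
Choose $p$ so small that the fraction is less than $1$, and then $n_0$ so large that the bound is at most $4^{-k}$. There are at most $T2^k$ intervals of length $2^{-k}$, so a.s.\ only finitely many of these events occur.

On $\Omega_1$, the process $\xi\cdot X-M$ is Lipschitz on $[t_1,t_3]$ with constant $\sup|a|$, so it contributes at most $C|D|$ to the seminorm. Hence, for all large $k_0$, the event
\begin{align*}
\Omega_0:=\Omega_1\cap\big\{|\xi\cdot X_{\cdot\wedge r}|_D\leq\alpha\sqrt{|D|}\text{ for all }r\text{ and all }D\text{ with }|D|\leq h_0\big\},\qquad h_0:=2^{-k_0},
\end{align*}
has positive probability. We require that $h_0\leq\eta^2\wedge(t_3-t_2)$, and impose one more lower bound on $k_0$ in Step 2. Define
\begin{align*}
R(s,\by):=\sup_{|D|\leq h_0}\frac{\big(|\xi\cdot\by(\cdot\wedge s)|_D-\alpha\sqrt{|D|}\big)^+}{2\sqrt{N_D}} .
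\end{align*}
Then $R\in\Lip_1$, $R\geq0$, and $R(\cdot,X)\equiv0$ on $\Omega_0$.

\textbf{Step 2: the control $u_1$ triggers the penalty.} Fix $t\in\bbT$ and $\bx$ with $\bd[(t,\bx),(\bar t,\bar\bx)]<\eta$. Put $\hat X:=X^{t,\bx,u_1}$. We claim that
\begin{align}\label{eq:escape}
\E[\ell(\tau-t)]\leq C\,\E[R(\tau,\hat X)]\qquad\text{for all }\tau\in\mcT_t,
\end{align}
with $C$ independent of $(t,\bx,\tau)$. We use a good-$\lambda$ argument in the manner of \cite{Burkholder}. Let
\begin{align*}
\rho:=\inf\{r\geq t:|\hat X_r-\bx(t)|\geq\eta\}\wedge(t+h_0),\qquad\theta:=\tau\wedge\rho-t .
\end{align*}
The martingale part $\hat M$ of $\xi\cdot\hat X$ satisfies $d\langle\hat M\rangle_r\geq\alpha_1^2dr$ on $[t,\rho]$.

Given $h\leq h_0/3$, choose a dyadic interval $D\subset[t+h,t+3h]$ with $h/2<|D|\leq h$. The variable $|\hat M|_D^2-\int_Dd\langle\hat M\rangle$ is a sum of $N_D$ martingale differences, and its second moment given $\mcF_{t+h}$ is at most $C|D|^2/N_D$. On $\{\theta>3h\}$ we have $\int_Dd\langle\hat M\rangle\geq\alpha_1^2|D|$. The drift again contributes at most $C|D|$. By Chebyshev's inequality, if $k_0$ is large in terms of $\alpha$, $\alpha_1$ and the bounds on $a$ and $\sigma$, then
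\begin{align*}
\Prob\Big[\theta>3h,\ |\xi\cdot\hat X|_D<\tfrac12(\alpha+\alpha_1)\sqrt{|D|}\ \Big|\ \mcF_{t+h}\Big]\leq\tfrac16\ett_{[\theta>h]} .
\end{align*}
On the rest of $\{\theta>3h\}$, the interval $D$ ends before $\tau$ and $R(\tau,\hat X)\geq c\sqrt{|D|/N_D}\geq c\,\ell(h)$. Therefore
\begin{align*}
\Prob[\theta>3h]\leq\tfrac16\Prob[\theta>h]+\Prob[R(\tau,\hat X)\geq c\,\ell(h)].
\end{align*}
This is trivial for $h>h_0/3$, so it holds for all $h\in(0,T]$. Integrating against $d\ell(h)$ gives
\begin{align*}
\tfrac13\E[\ell(\theta)]\leq\E[\ell(\theta/3)]\leq\tfrac16\E[\ell(\theta)]+C\,\E[R(\tau,\hat X)].
\end{align*}
On $\{\tau>\rho\}$, either $\theta=h_0$ or $|\hat X_{t+\theta}-\bx(t)|=\eta$. By \eqref{eq:freeze-u}, we get $\Prob[\tau>\rho]\leq C\E[\theta]\leq C\E[\ell(\theta)]$. Since $\ell(\tau-t)\leq\ell(\theta)+\ell(T)\ett_{[\tau>\rho]}$, the claim \eqref{eq:escape} follows.

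\textbf{Step 3: the barrier.} Put $\psi:=w-C_1R$. The running reward is at most $C(\tau-t)\leq C\ell(\tau-t)$. For $C_1$ large, \eqref{eq:w} and \eqref{eq:escape} therefore give $J(t,\bx;u_1,\tau)\leq w(t,\bx)$ for all $\tau$, at every point $(t,\bx)$ considered in Step 2. Hence $\psi\leq v\leq w$ at these points. They include $(t,X(\omega))$ for $(t,\omega)\in\bbT\times\Omega_0$, and there $\psi=w$.
\end{proof}

Condition \eqref{eq:gap} can be met whenever (C) fails. In that case, for example, every $\gamma$-H\"older function of time with $\gamma>1/2$ is, with positive probability, the path of $Y$ on $\bbT$ for some $\psi\in\Lip_\gamma$.

\subsection{Failure of the semimartingale property}
To obtain barriers that are Lipschitz in time, we place the roughness in the space variable. It is classical that a $C^1$ function of Brownian motion need not be a semimartingale \cite{CJPS}. We need a version of this fact that holds on an arbitrary event.

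\begin{lem}\label{lem:hump}
Let $\bbT$ be a compact interval and let $\Prob[\Omega_0]>0$. Let $\phi_j\in C^2_b(\R^d)$ satisfy $\|\phi_j\|_{C^1}\to0$ and
\begin{align}\label{eq:hump}
\int_\bbT\big|\tr\big(\sigma_s\sigma_s^\top\nabla^2\phi_j(X_s)\big)\big|ds\to\infty\quad\text{in probability on }\Omega_0 .
\end{align}
Then there is a subsequence such that $\phi:=\sum_k\phi_{j_k}$ converges in $C^1_b$ and no semimartingale agrees with $\phi(X)$ on $\bbT\times\Omega_0$.
\end{lem}
\begin{proof}
For $\varphi\in C^1_b$, put $A^\varphi:=\varphi(X)-\varphi(x_0)-\int_0^\cdot\nabla\varphi(X_s)\cdot dX_s$. This is linear in $\varphi$, and
\begin{align}\label{eq:Aphi}
\E[|A^\varphi_t-A^\varphi_s|^2]\leq C\|\varphi\|_{C^1}^2|t-s| .
\end{align}
For $\varphi\in C^2_b$, It\^o's formula shows that $A^\varphi$ is Lipschitz in time, with a deterministic constant. The variation of $A^{\phi_j}$ on $\bbT$ is half the integral in \eqref{eq:hump}.

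We choose indices $j_k$ and deterministic partitions $\pi_k$ of $\bbT$ recursively, writing $\Phi_k:=\phi_{j_1}+\dots+\phi_{j_k}$. Let $m_{k-1}$ be the largest number of intervals in $\pi_1,\dots,\pi_{k-1}$, with $m_0:=1$. Take $j_k>j_{k-1}$ so large that $\|\phi_{j_k}\|_{C^1}\leq2^{-k}/m_{k-1}$, and that the variation of $A^{\Phi_k}$ on $\bbT$ exceeds $k$ on $\Omega_0$ outside a set of probability $2^{-k}$. Then take $\pi_k$ so fine that the sum of the absolute increments of $A^{\Phi_k}$ along $\pi_k$ exceeds $k$ on $\Omega_0$ outside a set of probability $2^{1-k}$.

By \eqref{eq:Aphi}, the corresponding sum for $A^{\phi-\Phi_k}$ has mean at most $C2^{-k}$. The Borel--Cantelli lemma shows that $A^\phi$ has infinite variation on $\bbT$, a.s.\ on $\Omega_0$. Applying \eqref{eq:Aphi} to $\phi-\Phi_k$ also shows that $A^\phi$ has zero energy. If a semimartingale $S$ agreed with $\phi(X)$ on $\bbT\times\Omega_0$, then the semimartingale $S-\phi(x_0)-\int\nabla\phi(X)\cdot dX$ would agree there with $A^\phi$. This contradicts Lemma~\ref{lem:bracket}.
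\end{proof}

\begin{prop}\label{prop:noC}
If \emph{(C)} fails, there is a $\psi\in\Lip_1$ for which $Y$ is not a semimartingale and \eqref{eq:rbsde} has no classical solution.
\end{prop}
\begin{proof}
\textbf{Case 1:} \eqref{eq:gap} holds at some reachable point, for some $u_0,u_1,\xi$ with $\sigma(\bar t,\bar\bx,u_0)\neq0$. Choose a unit vector $\xi'$ with $\sigma^\top(\bar t,\bar\bx,u_0)\xi'\neq0$. Apply Proposition~\ref{prop:trace} with $\eta$ so small that $\sigma_t^\top\xi'\neq0$ on $\bbT\times\Omega_0$.

Let $\phi_j(x):=j^{-7/4}\sin(j\xi'\cdot x)$, with $j$ running through the powers of $2$. The occupation times formula for $\xi'\cdot X$ gives
\begin{align*}
\int_\bbT|\sin(j\xi'\cdot X_s)|\,|\sigma_s^\top\xi'|^2ds\to\frac2\pi\int_\bbT|\sigma_s^\top\xi'|^2ds\quad\text{a.s.}
\end{align*}
The integral in \eqref{eq:hump} is $j^{1/4}$ times the left-hand side, so \eqref{eq:hump} holds. Let $\phi$ be given by Lemma~\ref{lem:hump}. Since $\|\phi_j\|_{C^{1,1/2}}\leq Cj^{-1/4}$, we have $\phi\in C^{1,1/2}_b$. Taylor's formula and the Burkholder--Davis--Gundy inequality give
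\begin{align*}
\E[\phi(X^{t,\bx,u_1}_\tau)]-\phi(\bx(t))\leq C\E[\tau-t]+C\E\big[|X^{t,\bx,u_1}_\tau-\bx(t)|^{3/2}\big]\leq C\E[(\tau-t)^{3/4}].
\end{align*}
As $h^{3/4}\leq C\ell(h)$, the map $w(s,\by):=\phi(\by(s))$ satisfies \eqref{eq:w}. We obtain $\psi\in\Lip_1$ with $Y_t=\psi_t=\phi(X_t)$ on $\bbT\times\Omega_0$.

\textbf{Case 2:} Case 1 does not occur. Then at each reachable point, $u\mapsto\sigma\sigma^\top(t,\bx,u)$ takes at most one nonzero value. Since (C) fails, there are a reachable $(\bar t,\bar\bx)$ and $u_0,u_1$ with $\sigma(\bar t,\bar\bx,u_0)\neq0=\sigma(\bar t,\bar\bx,u_1)$. At nearby reachable points the covariance for $u_0$ is nonzero and differs from that for $u_1$, which forces $\sigma(t,\bx,u_1)=0$.

Apply Lemma~\ref{lem:loc} with $\eta$ small, and construct $\phi$ as in Case 1. Let $t\in\bbT$ and $\bx=X(\omega)$. For a.e.\ $\omega\in\Omega_0$, \eqref{eq:freeze-u} gives $\E|X^{t,\bx,u_1}_\tau-\bx(t)|\leq C\E[\tau-t]$. With $\psi(s,\by):=\phi(\by(s))-C_1s$ and $C_1$ large, we get $J(t,\bx;u_1,\tau)\leq\psi(t,\bx)$ for all $\tau$. Thus $Y_t=\psi_t=\phi(X_t)-C_1t$ on $\bbT\times\Omega_0$.

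In both cases, no semimartingale agrees with $Y$ on $\bbT\times\Omega_0$. By Lemma~\ref{lem:basic}.iv), the first component of a classical solution would be such a semimartingale.
\end{proof}

The Markovian example rests on the failure of $L^1$ estimates for second derivatives, a simple instance of Ornstein's non-inequality \cite{Ornstein}.

\begin{proof}[Proof of Proposition~\ref{prop:markov}]
Let $\chi$ be $\mathbb Z^2$-periodic, smooth outside $\mathbb Z^2$, and equal to $-\log|x|$ near $0$. After multiplying $\chi$ by a small positive constant, we have $\Delta\chi\leq1$ in the sense of distributions. The pointwise derivative $\partial_{22}\chi$ is not integrable near $0$. By Fatou's lemma, there are mollifications $\chi_j$ of $\chi$ with $\Delta\chi_j\leq1$ and $\int_{[0,1]^2}|\partial_{22}\chi_j|\geq j^2$. Since $\Delta\chi_j$ has mean zero, $\int_{[0,1]^2}|\Delta\chi_j|\leq2$. So $G_j:=|\partial_{22}\chi_j|-|\Delta\chi_j|$ has mean at least $j^2-2$.

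Let $\bbT:=[T/2,T]$, and let $\Omega_0$ be the event that $I$ is constant and at least $3/2$ on $\bbT$. For continuous periodic $G$, we have $\int_\bbT G(X_s/\eps)ds\to|\bbT|\int_{[0,1]^2}G$ in $L^2(\Omega_0)$ as $\eps\to0$. Indeed, it suffices to check this for nonconstant characters, for which the second moment is at most $\iint_{\bbT^2}e^{-2\pi^2|s-r|/\eps^2}ds\,dr$.

For $j=2,4,8,\dots$, put $\phi_j(x):=j^{-1}\eps_j^2\chi_j(x/\eps_j)$. On $\bbT\times\Omega_0$ we have $I^2-1\geq1$, so the integrand in \eqref{eq:hump} is at least $j^{-1}G_j(X_s/\eps_j)$. If the $\eps_j$ are small enough, then \eqref{eq:hump} holds and $\|\phi_j\|_{C^{1,1-1/j}}\leq1/j$. The function $\phi$ of Lemma~\ref{lem:hump} then has the stated regularity.

The partial sums of $\phi$ have Laplacian at most $\sum_j1/j\leq1$. It\^o's formula and uniform convergence give $J(t,\bx;1,\tau)\leq\phi(\bx(t))$ for all $\tau$. Hence $v=\psi$ and $Y=\phi(X)$. We conclude by Lemma~\ref{lem:hump} and Lemma~\ref{lem:basic}.iv).
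\end{proof}

\subsection{Failure of quadratic variation}
For a function of time, \eqref{eq:w} restricts only the upward increments. When $\gamma<1/2$, this leaves room for steep drops at many scales. Each scale carries little energy, but the logarithm in $\ell$ allows the scales to add up.

\begin{prop}\label{prop:small}
If $\gamma<1/2$ and \emph{(C)} fails, there is a $\psi\in\Lip_\gamma$ for which $Y$ has no quadratic variation and \eqref{eq:rbsde} has no Dirichlet solution.
\end{prop}
\begin{proof}
Take $\bbT$ and $\Omega_0$ from Proposition~\ref{prop:trace}. Fix $q\in(1,\frac1{2\gamma})$, and consider $k$ so large that $2^{-qk}\leq2^{-k-1}$. Let $\chi_k$ be the $2^{-k}$-periodic function that increases linearly from $0$ to $b_k:=(2^{-k}/k)^{1/2}$ on $[0,2^{-k}-2^{-qk}]$, and then decreases linearly to $0$ at $2^{-k}$. Its $\gamma$-H\"older seminorm is at most $b_k2^{q\gamma k}$, which is summable. Moreover,
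\begin{align}\label{eq:saw}
\chi_k(t+h)-\chi_k(t)\leq b_k(1\wedge2^{k+1}h),\qquad\sum_kb_k(1\wedge2^{k+1}h)\leq C_0\ell(h).
\end{align}
Put $w_m:=\sum_{(m+1)/q\leq k\leq m}\chi_k$ and $w:=\sum_jw_{m_j}$, where $m_1$ is large and $m_{j+1}>qm_j$. No $\chi_k$ is used twice. Hence $w\in\Lip_\gamma$, and \eqref{eq:w} holds by \eqref{eq:saw}. We get $\psi\in\Lip_\gamma$ with $Y_t=\psi_t=w(t)$ on $\bbT\times\Omega_0$.

Each $w_m$ is Lipschitz, and $\sup|w_m|\to0$. Given $m_1,\dots,m_j$, choose $h_j\leq1/j$ such that $\sqrt{h_j}$ times the Lipschitz constant of $w_{m_1}+\dots+w_{m_j}$ is at most $1/j$. Choose the later indices so large that $\sum_{i>j}\sup|w_{m_i}|\leq\sqrt{h_j}/j$. Then $[w]^{h_j}_\bbT\to0$.

Now let $m=m_j$ and $h=2^{-m}$. We have $\ell(h)\leq Cb_m$, and $b_k\geq2^{(m-k)/2}b_m$ for $k\leq m$. So there is a $k_1\geq1$, independent of $j$, with $C_0\ell(h)\leq b_k/2$ for $k\leq m-k_1$. Let $(m+1)/q\leq k\leq m-k_1$, and let $r$ be an odd multiple of $2^{-k}$. For $t\in[r-h,r-h/2]$, the interval $[t,t+h]$ contains the whole drop of $\chi_k$ that ends at $r$. Thus $\chi_k(t+h)-\chi_k(t)\leq-b_k+2^{k+1}b_kh$, and \eqref{eq:saw} yields
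\begin{align*}
w(t+h)-w(t)\leq-b_k+C_0\ell(h)\leq-b_k/2 .
\end{align*}
Different pairs $(k,r)$ give disjoint intervals $[r-h,r-h/2]$. For large $j$ and each such $k$, at least $|\bbT|2^k/4$ of the points $r$ satisfy $[r-h,r+h]\subset\bbT$. Consequently,
\begin{align*}
[w]^h_\bbT\geq\sum_{(m+1)/q\leq k\leq m-k_1}\frac{|\bbT|2^k}{4}\cdot\frac12\cdot\frac{b_k^2}4=\frac{|\bbT|}{32}\sum_{(m+1)/q\leq k\leq m-k_1}\frac1k\ \longrightarrow\ \frac{|\bbT|}{32}\log q>0 .
\end{align*}
So $[w]^h_\bbT$ has no limit as $h\to0$, and $Y$ has no quadratic variation.

A Dirichlet solution would satisfy $Y'=w$ on $\bbT\times\Omega_0$, by Lemma~\ref{lem:basic}.iv). Lemma~\ref{lem:bracket}, applied to the semimartingale $Y'-A$, would then make $[w]^h_\bbT$ converge.
\end{proof}

If (R) fails, the controller can create noise in a direction in which $X$ has none. This removes the logarithm from \eqref{eq:escape}.

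\begin{lem}\label{lem:traceR}
If \emph{(R)} fails, there is a set $\Gamma\subset[0,T]\times\Omega$ of positive $dt\otimes d\Prob$-measure with the following property. For every $1/2$-H\"older $w:[0,T]\to\R$, there are $\psi\in\Lip_{1/2}$ and a constant $C_1$ such that $Y_t=\psi_t=w(t)-C_1t$ a.e.\ on $\Gamma$.
\end{lem}
\begin{proof}
\textbf{Step 1: the set $\Gamma$.} Let $\Pi_t$ be the orthogonal projection onto $(\ran\sigma_t)^\perp$. Condition (R) can be tested on a countable dense subset of $U$. Hence there is a $u_1$ such that $\Pi_t\sigma(t,X,u_1)\neq0$ on a set of positive measure. The image of $dt\otimes d\Prob$ under $(\Pi_t,\sigma(t,X,u_1))$ therefore has a support point $(\bar\Pi,\bar\sigma)$ with $\bar\Pi\bar\sigma\neq0$.

For $r\in[t-h,t]$, the identity $\Pi_t\sigma_t=0$ gives
\begin{align*}
|\Pi_t(X_t-X_r)|\leq|X_t-X_r-\sigma_{t-h}(W_t-W_r)|+|\sigma_t-\sigma_{t-h}|\,|W_t-W_r| .
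\end{align*}
By \eqref{eq:freeze-I}, the supremum of the right-hand side over $r$ has mean at most $Ch$. Summing over $h=2^{-k}t$ shows that
\begin{align*}
\kappa_t:=\sup_{r<t}\frac{|\Pi_t(X_t-X_r)|}{(t-r)^{3/4}}
\end{align*}
has finite mean. So for each $\eps>0$ there is a $K$ such that
\begin{align*}
\Gamma:=\big\{|\Pi_t-\bar\Pi|<\eps,\ |\sigma(t,X,u_1)-\bar\sigma|<\eps,\ \kappa_t\leq K\big\}
\end{align*}
has positive measure. We fix $\eps$ in Step 3.

\textbf{Step 2: the penalty.} Define $R\in\Lip_{1/2}$ by
\begin{align*}
R(s,\by):=\inf_{(t',\omega)\in\Gamma}\bd[(s,\by),(t',X(\omega))].
\end{align*}
Let $t\leq r\leq s$, $(t',\omega)\in\Gamma$ and $\Delta:=\bd[(s,\by),(t',X(\omega))]$. Then $|\by(r)-X_{r\wedge t'}(\omega)|\leq\Delta$ and $(t'-r\wedge t')^{3/4}\leq(s-t)^{3/4}+T^{1/4}\Delta$. Using these bounds at $r$ and at $t$, we get
\begin{align*}
|\Pi_{t'}(\omega)(\by(r)-\by(t))|\leq C_K\Delta+2K(s-t)^{3/4},\qquad C_K:=2+2KT^{1/4}.
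\end{align*}
Replacing $\Pi_{t'}(\omega)$ by $\bar\Pi$ and minimizing over $\Gamma$ gives the pathwise inequality
\begin{align}\label{eq:path}
\sup_{r\in[t,s]}|\bar\Pi(\by(r)-\by(t))|\leq C_KR(s,\by)+2K(s-t)^{3/4}+\eps\sup_{r\in[t,s]}|\by(r)-\by(t)| .
\end{align}

\textbf{Step 3: the barrier.} Fix $(t,\omega)\in\Gamma$ and $\tau\in\mcT_t$. Put $\bx:=X(\omega)$, $\hat X:=X^{t,\bx,u_1}$ and $\theta:=\tau-t$. Davis' inequalities and \eqref{eq:freeze-u} give
\begin{align*}
\E\Big[\sup_{r\in[t,\tau]}|\bar\Pi(\hat X_r-\bx(t))|\Big]\geq(c-C\eps)\E[\sqrt\theta]-C\E[\theta],\qquad\E\Big[\sup_{r\in[t,\tau]}|\hat X_r-\bx(t)|\Big]\leq C\E[\sqrt\theta].
\end{align*}
Here $c>0$ because $\bar\Pi\bar\sigma\neq0$, and neither $c$ nor $C$ depends on $\eps$ or $K$. Insert these bounds in \eqref{eq:path}, and use $2K\theta^{3/4}\leq\eps\sqrt\theta+K^2\theta/\eps$. For a sufficiently small $\eps$, which we now fix, we obtain
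\begin{align*}
\E[\sqrt\theta]\leq C\,\E[R(\tau,\hat X)+\theta],
\end{align*}
uniformly in $(t,\omega,\tau)$. Put $\psi(s,\by):=w(s)-C_1(R(s,\by)+s)$. For $C_1$ large, $J(t,\bx;u_1,\tau)\leq w(t)-C_1t=\psi(t,\bx)$ for all $\tau$. Hence $v(t,\bx)=\psi(t,\bx)$.
\end{proof}

\begin{prop}\label{prop:noR}
If \emph{(R)} fails, there is a $\psi\in\Lip_{1/2}$ for which $Y$ has no quadratic variation and \eqref{eq:rbsde} has no Dirichlet solution.
\end{prop}
\begin{proof}
Let $h_k:=4^{-k^2}$ and $w(t):=\sum_{k\geq1}\sqrt{h_k}\sin(t/h_k)$. The $k$th term contributes at most $\min(2\sqrt{h_k/h},\sqrt{h/h_k})$ to $h^{-1/2}|w(t+h)-w(t)|$. So $w$ is $1/2$-H\"older, and, uniformly in $t$ as $k\to\infty$,
\begin{align}\label{eq:lac}
\frac{|w(t+h)-w(t)|^2}h=
\begin{cases}
\frac4\pi\sin^2(t/h_k)+o(1),&h=\pi h_k,\\
o(1),&h=\sqrt{h_kh_{k+1}} .
\end{cases}
\end{align}
Take $\Gamma$ and $\psi$ from Lemma~\ref{lem:traceR}, and suppose that one of the two conclusions fails. If $Y$ has a quadratic variation, let $S:=Y$. Otherwise there is a Dirichlet solution $(Y',Z,V,A)$, and we let $S:=Y'-\int_0^\cdot\!\int_UV_r(e)\mu(dr,de)$. In either case $S$ has a quadratic variation. Put $G^h_t:=h^{-1}|S_{t+h}-S_t|^2\ett_{[t\leq T-h]}$.

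Along any sequence $h\to0$, the family $G^h$ is uniformly integrable for $dt\otimes d\Prob$. In the first case it is bounded in $L^2$, because $v\in\Lip_{1/2}$. In the second case, $h^{-1/2}(S_{t+h}-S_t)-Z_t\cdot B^{t,h}(1)\to0$ in $L^2$, and $B^{t,h}(1)$ is standard normal and independent of $Z_t$.

As $S$ has a quadratic variation, it follows that $\int_EG^h\,dt\,d\Prob$ converges as $h\to0$ whenever $E$ is the product of an interval and an event. By uniform integrability, it converges for every measurable $E$, and in particular for $E=\Gamma$.

Let $\Gamma_h$ be the set of $(t,\omega)\in\Gamma$ such that $(t+h,\omega)\in\Gamma$ and $\mu$ has no atom during $(t,t+h]$. By continuity of translations in $L^1$, the measure of $\Gamma\setminus\Gamma_h$ tends to zero. By Lemma~\ref{lem:basic}.iv), $G^h_t=h^{-1}|w(t+h)-w(t)-C_1h|^2$ a.e.\ on $\Gamma_h$. By \eqref{eq:lac} and the Riemann--Lebesgue lemma, $\int_\Gamma G^h\,dt\,d\Prob$ tends to $2/\pi$ times the measure of $\Gamma$ along one sequence, and to $0$ along another. This is a contradiction.
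\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part III is Proposition~\ref{prop:pos}. Together with Lemma~\ref{lem:bracket}, it shows that II.a) implies II.b) and II.c). Since (C) implies (R), condition I.a) implies II.a), and then part III gives I.b) and I.c).

If I.a) fails, then I.b) and I.c) fail by Proposition~\ref{prop:noC}, because $\Lip_1\subset\Lip_\gamma$. If II.a) fails, then either $\gamma=1/2$ and (R) fails, or $\gamma<1/2$ and (C) fails. Propositions~\ref{prop:noR} and~\ref{prop:small}, respectively, show that II.b) and II.c) fail.
\end{proof}

\end{document}
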